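# Random Sampling at or above the Landau Rate: A Contiguous Band Loses the Most Information, up to a Constant per Harmonic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field with $N$ known harmonics is measured by $r\ge N$ sensors placed independently and uniformly on a torus. We study the information lost per harmonic, relative to an orthogonal sampling scheme, at noise level $\alpha$. For every set of harmonics, in every dimension, the loss is at most
$$2\log\min\Big\{\sqrt N,\ \frac r{r-N},\ \log(\mathrm e+1/\alpha)\Big\}+9 .$$
The one-dimensional contiguous band attains this bound up to an absolute additive constant. We then consider spectra that occupy a fixed fraction of a bounded number of equal cubes, in a fixed dimension $d$. At every fixed oversampling ratio above one, their condition number is at most $\exp(C(\log N)^{1/d})$ with high probability.

## I. Introduction

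A network that monitors a physical field often has no control over where its sensors fall. Random deployment leaves some regions crowded and others empty, and the linear system solved at the sink may then be badly conditioned.

Nordio, Chiasserini and Viterbo [1] studied this effect for a one-dimensional field with consecutive harmonics, when the number of sensors is proportional to the bandwidth. They computed moments of the limiting eigenvalue distribution and observed numerically that it follows a power law near zero.

Here the spectrum is an arbitrary finite subset of $\mathbb Z^d$. The spectrum and the sensor positions are known at the sink. At least one sensor per harmonic is necessary, which is the finite analogue of the Landau rate [2]. Our question is: *how much does random placement cost at or above this rate, and for which spectrum is the cost largest?*

The results are as follows.

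*(i)* For every spectrum of size $N$ and every number $r\ge N$ of independent uniform sensors, we bound the loss in expected log-determinant. The bound depends neither on the dimension nor on the size or arrangement of the frequencies. It implies that, for independent Gaussian coefficients of equal variance, the mean square error per harmonic vanishes with the noise, uniformly over all spectra.

*(ii)* The contiguous band meets this bound up to an absolute additive constant, for all $r\ge N$ and all noise levels. In this sense the model of [1] is the worst case.

*(iii)* For multiband spectra with a fixed dimension, number of bands and occupied fraction, we bound the small eigenvalues at every fixed oversampling ratio above one. In dimension one the bound is a power law, and the condition number is at most polynomial in $N$ with high probability.

## II. Related work

The moment analysis of [1] was extended to multidimensional bands in [3] and to other node distributions in [4]. Tucci and Whiting [5] established the limiting eigenvalue distribution and the existence of the associated capacity. In [6] they computed the expected log-determinant in the square contiguous case. They also showed, through the fluctuations of a logarithmic potential, that the least singular value in that case is at most stretched exponentially small. For general exponents they obtained moment formulas.

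For an arbitrary spectrum, the sampling matrix has full rank almost surely when $r\ge N$ [7]. It is well conditioned when $r$ exceeds a constant times $N\log N$ [8]. A logarithmic factor also appears for random periodic patterns [9]. It can be removed with dependent samples adapted to the function space [10], but this requires control of the deployment. Chen, Goldsmith and Eldar [11] determined a minimax log-determinant loss for samplers built from modulators and filters. We consider independent point samples, down to $r=N$.

Several tools are borrowed. Lemma 1 is a block form of Szegő's geometric-mean bound on prediction errors [12]. Lemma 3 is a version of the sprinkling argument of percolation theory. Lemma 5 combines Taylor approximation with Nazarov's inequality [13], following an idea of Kovrijkine [14]. We also use Tropp's matrix Laplace transform bounds [15].

## III. Irregular sampling of fields with arbitrary spectrum

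Write $e(s)=\mathrm e^{2\pi\mathrm i s}$. Logarithms are natural, and $|\cdot|$ denotes Lebesgue measure on the torus $[0,1)^d$. Let $\Lambda\subset\mathbb Z^d$ have $N$ elements, and consider the field
$$p(t)=\sum_{k\in\Lambda}a_k\,e(k\cdot t).$$
The sensor positions $t_1,\dots,t_r$ are independent and uniform. With the column vector $v(t)=(e(k\cdot t))_{k\in\Lambda}$, reconstruction is governed by
$$T=\frac1r\sum_{q=1}^r v(t_q)v(t_q)^\dagger ,\qquad \operatorname{Tr}T=N .$$
Let $\kappa$ be the condition number of $T$, and let $F_r(x)$ be the expected fraction of its eigenvalues in $[0,x]$. For $\alpha\ge0$ define the *loss*
$$\Delta_\Lambda(r,\alpha)=\log(1+\alpha)-\frac1N\,\mathbb E\log\det(T+\alpha I).$$

Suppose that the $a_k$ are independent standard complex Gaussian variables, and that each sample has independent complex Gaussian noise of variance $\alpha r>0$. The mutual information is then $\log\det(I+T/\alpha)$. It never exceeds $N\log(1+1/\alpha)$, its value when $T=I$, and the expected deficit is $N\Delta_\Lambda$. The minimum mean square error per harmonic is
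$$\mathrm{MSE}=\frac{\alpha}{N}\,\mathbb E\operatorname{Tr}(T+\alpha I)^{-1}.$$
At $\alpha=0$ the loss is the mean of $-\log\lambda$ over the eigenvalues of $T$.

We have $\Delta_\Lambda\ge0$. Also, for $r'\le r$, the matrix $T$ is the average of the corresponding matrices over all subsets of $r'$ sensors. The functions $-\log\det(T+\alpha I)$ and $\operatorname{Tr}(2xI-T)_+$ are convex, so
$$\Delta_\Lambda(r,\alpha)\le\Delta_\Lambda(r',\alpha),\qquad F_r(x)\le2F_{r'}(2x).\tag{1}$$

> **Example 1.** Replace the torus by a finite abelian group of order $N$, and take all its characters. Each unsampled point produces a zero eigenvalue, so an expected fraction $(1-1/N)^r$ of the eigenvalues vanish. For fixed $r/N$ the loss grows like $\log(1/\alpha)$. Thus the bounds below cannot follow from boundedness and orthogonality of the harmonics alone.

## IV. The random matrix approach: the worst-case loss

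**Theorem 1.** *Let $r\ge N\ge1$ and $\alpha\ge0$. With the convention $1/0=\infty$, set*
$$L=\min\Big\{\sqrt N,\ \frac r{r-N},\ \log(\mathrm e+1/\alpha)\Big\}.$$

*(a) For every $d$ and every $\Lambda\subset\mathbb Z^d$ of size $N$,*
$$\Delta_\Lambda(r,\alpha)\le2\log L+9 .$$

*(b) There is an absolute constant $C$ such that, for $\Lambda=\{0,\dots,N-1\}$,*
$$\Delta_\Lambda(r,\alpha)\ge2\log L-C .$$

For (a), we compare the gain from one more sensor with the effect of removing a block of harmonics, and then solve the resulting recursion. For (b), we show that a small surplus of sensors cannot cancel the fluctuations of their density.

### A. The gain from one sensor

Choose $u\in\mathbb Z^d$ such that $k\mapsto k\cdot u$ is injective on $\Lambda$. List the frequencies as $k_1,\dots,k_N$ in increasing order of $k\cdot u$. Then
$$\int\log\Big|\sum_{i\le j}c_i\,e(k_i\cdot t)\Big|\,dt\ \ge\ \log|c_j| .\tag{2}$$
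Indeed, replace $t$ by $t+su$ and integrate first over $s\in[0,1)$. The sum becomes a Laurent polynomial in $e(s)$ whose leading coefficient has modulus $|c_j|$, so Jensen's formula applies.

Let $v_j(t)$ consist of the first $j$ entries of $v(t)$.

**Lemma 1.** *Let $Q$ be a positive definite $j\times j$ matrix, and let $Q'$ be its principal submatrix on the last $m$ indices, $1\le m\le j$. Then*
$$\int\log\big(v_j^\dagger Qv_j\big)\,dt\ \ge\ \log m+\frac1m\log\det Q' .$$

*Proof.* Put $w=1/(v_j^\dagger Qv_j)$ and $G=\int w\,v_jv_j^\dagger\,dt$, so that $\operatorname{Tr}(QG)=1$. Let $G_i$ be the leading $i\times i$ block of $G$, with $\det G_0=1$.

The ratio $\det G_i/\det G_{i-1}$ is the minimum of $\int w|f|^2$ over combinations $f$ of the first $i$ harmonics with last coefficient one. Jensen's inequality and (2) give
$$\frac{\det G_i}{\det G_{i-1}}\ge\exp\int\log w .$$
Hence the Schur complement $\Sigma$ of $G_{j-m}$ in $G$ satisfies $\det\Sigma\ge\exp(m\int\log w)$. Since $G\succeq0\oplus\Sigma$, the arithmetic–geometric mean inequality yields
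$$1\ge\operatorname{Tr}(Q'\Sigma)\ge m\,(\det Q')^{1/m}\exp\int\log w .$$
Taking logarithms proves the claim. ∎

For $n\ge j$ define
$$S_{j,n}=\sum_{q=1}^nv_j(t_q)v_j(t_q)^\dagger,\qquad h(j,n)=\mathbb E\log\det S_{j,n},\qquad h(0,n)=0 .$$
As a function of $t_j$, the determinant of $[v_j(t_1),\dots,v_j(t_j)]$ has the preceding leading minor as its last coefficient. So (2) gives $h(j,j)\ge h(j-1,j-1)$. Adding sensors increases the determinant, and therefore
$$0\le h(j,n)\le j\log n .\tag{3}$$
In particular, $S_{j,n}$ is almost surely invertible.

Now let $n>j$ and $Q=S_{j,n-1}^{-1}$. A new sensor at $t$ multiplies the determinant by $1+v_j(t)^\dagger Qv_j(t)$. Jacobi's identity gives $\det Q'=\det S_{j-m,n-1}/\det S_{j,n-1}$. By Lemma 1, for every $1\le m\le j$,
$$h(j,n)\ \ge\ \Big(1-\frac1m\Big)h(j,n-1)+\frac1m\,h(j-m,n-1)+\log m .\tag{4}$$

### B. Solution of the recursion

We claim that, for $0\le j\le N$ and $j\le n\le2N$, with $z=n-j+1$,
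$$h(j,n)\ \ge\ h_0(j,z):=2j\log\frac z{2N}+\log j!-\frac{3j}2 .\tag{5}$$

If $jz^2\le4N^2$, then $h_0\le0$, and (3) proves the claim. Otherwise $2<z\le2N$, and we use induction on $n$. Choose
$$m=\Big\lceil\frac{jz^2}{4N^2}\Big\rceil\le j .$$
By (4) and the induction hypothesis, $h(j,n)-h_0(j,z)$ is at least
$$\begin{aligned}
&\frac32+\Big[\log m-2\log\frac z{2N}-\frac1m\log\frac{j!}{(j-m)!}\Big]-2\log\Big(1+\frac{m-1}z\Big)\\
&\qquad+2j\Big[\Big(1-\frac1m\Big)\log\Big(1-\frac1z\Big)+\frac1m\log\Big(1+\frac{m-1}z\Big)\Big].
\end{aligned}$$

The first bracket is nonnegative by the choice of $m$. In the second, use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. The linear terms cancel, leaving at least $-(m-1)/z^2$. Since $m-1\le jz^2/(4N^2)$, the whole expression is at least
$$\frac32-\frac{2(m-1)}z-\frac{2j(m-1)}{z^2}\ \ge\ \frac32-\frac{jz}{2N^2}-\frac{j^2}{2N^2}\ \ge\ 0 .$$
This proves (5).

*Proof of Theorem 1(a).* We have $\Delta_\Lambda(r,0)=\log r-h(N,r)/N$. For $N\le r\le2N$, (5) and $N!\ge(N/\mathrm e)^N$ give
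$$\Delta_\Lambda(r,0)\le2\log\frac r{r-N+1}+\log\frac{4N}r+\frac52 .$$
At $r=2N$ the right side is less than $5$. Together with (1) and (3), this shows that for all $r\ge N$,
$$\Delta_\Lambda(r,0)\le\min\Big\{\log N,\ 2\log\frac r{r-N+1}+5\Big\}.\tag{6}$$

The loss is nonincreasing in $\alpha$, because $N^{-1}\operatorname{Tr}(T+\alpha I)^{-1}\ge1/(1+\alpha)$. Thus (6) settles the cases in which $L$ is one of its first two arguments.

Suppose $L=\log(\mathrm e+1/\alpha)$. If $\alpha\ge1$, the loss is at most $\log(1+1/\alpha)<1$. If $\alpha<1$, take $s=\lceil N/L\rceil\le\min\{N,2N/L\}$. Each added sensor multiplies $\det(S_{N,n}+\alpha NI)$ by at most $1+1/\alpha\le\mathrm e^L$. Hence
$$\mathbb E\log\det(S_{N,N}+\alpha NI)\ge h(N,N+s)-2N .$$
Applying (1) and then (6), we obtain
$$\Delta_\Lambda(r,\alpha)\le\Delta_\Lambda(N,\alpha)\le\log(1+\alpha)+\log\frac{N+s}N+2\log\frac Ns+7\le2\log L+9 .\qquad∎$$

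### C. The contiguous band

Take $d=1$ and $\Lambda=\{0,\dots,N-1\}$. Let $\mu=\sum_q\delta_{t_q}$ and $\rho=\mathrm e^{-1/N}$. For a finite real measure $\nu$, define
$$\mathcal E(\nu)=\sum_{k\ge1}\frac{\rho^k}k|\hat\nu(k)|^2,\qquad\hat\nu(k)=\int e(-kt)\,d\nu(t).$$
We write $\|\nu\|$ for the total variation norm. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $N\le r\le2N$ and $2\le L\le\sqrt N$. There is a random variable $Z$, determined by $\mu$, such that for every $\nu$,*
$$\mathcal E(\nu)\ge Z-\frac L2\|\nu-\mu\| ,$$
*and $\mathbb EZ\ge2r\log L-Cr$ with an absolute constant $C$.*

*Proof of Theorem 1(b).* Since the loss is nonnegative, we may assume $L\ge2$. Then $r\le2N$, $L(r-N)\le r$ and $\alpha\le2\mathrm e^{-L}$.

For $\nu=\sum_{i=1}^N\delta_{y_i}$, put $V(\nu)=\prod_{i\ne j}|1-e(y_i-y_j)|$. For $|\zeta|=1$ we have $|1-\zeta|\le\rho^{-1/2}|1-\rho\zeta|$. Moreover,
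$$\sum_{i,j}\log|1-\rho\,e(y_i-y_j)|=-\mathcal E(\nu).$$
Removing the diagonal terms and using $1-\rho\ge1/(2N)$ gives
$$\log V(\nu)\le N\log N+2N-\mathcal E(\nu).\tag{7}$$

The matrix $rT+\alpha rI$ is the moment matrix of $\mu+\alpha r\,dt$. The integral form of the Cauchy–Binet formula therefore gives
$$\det(rT+\alpha rI)=\sum_{j=0}^N\frac{(\alpha r)^j}{j!}\sum_{\substack{A\subset\{1,\dots,r\}\\ \#A=N-j}}\ \int V\Big(\sum_{q\in A}\delta_{t_q}+\sum_{i=1}^j\delta_{y_i}\Big)\,dy .$$

Each measure appearing here is within $r-N+2j$ of $\mu$ in total variation. By (7) and Lemma 2, the integrand is at most $N^N\exp(2N+r/2+Lj-Z)$. There are at most $2^r$ sets $A$, and $\sum_j(\alpha r\mathrm e^L)^j/j!\le\mathrm e^{2r}$. Thus
$$\log\det(rT+\alpha rI)\le N\log N+6r-Z .$$
Taking expectations and using $N\le r\le2N$ proves (b). ∎

> **Example 2.** Let $\alpha=0$ and $r=(1+\varepsilon)N$, with $N^{-1/2}\le\varepsilon\le1$. The largest loss over all spectra and dimensions is $2\log(1/\varepsilon)+O(1)$. At $r=N$ the band is exactly extremal: its loss is $\log N$, because $\int\log|1-e(t)|\,dt=0$ (see [6]), and (6) shows that no spectrum loses more.

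### D. Consequences for reconstruction

**Corollary 1.** *For every spectrum, every $r\ge N$ and $0<x<\mathrm e^{-2}$,*
$$F_r(x)\le\frac{2\log L+9}{\log(1/x)-2},$$
*where $L$ is evaluated at $\alpha=x$. Consequently, in the Gaussian model of Section III,*
$$\mathrm{MSE}=O\Big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Big)\qquad(\alpha\to0),$$
*uniformly in $d$, $\Lambda$ and $r\ge N$.*

*Proof.* The numbers $y_i=(\lambda_i+x)/(1+x)$ have mean one. So $\Delta_\Lambda(r,x)$ is the expected mean of the nonnegative numbers $y_i-1-\log y_i$. Each $\lambda_i\le x$ contributes at least $\log(1/x)-2$, which proves the first claim. The second follows from $\mathrm{MSE}\le F_r(\sqrt\alpha)+\sqrt\alpha$. ∎

## V. The small eigenvalues of multiband fields

Theorem 1 controls an average over the eigenvalues. We now use it to control the smallest one. Call $\Lambda$ a *$(D,\theta)$-multiband spectrum of width $n$* if
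$$\Lambda\subset\bigcup_{a=1}^D\big(c_a+\{0,\dots,n-1\}^d\big),\qquad N\ge\theta n^d .$$
The carriers $c_a\in\mathbb Z^d$ and the pattern of occupied frequencies are arbitrary.

**Theorem 2.** *Fix $d$, $D$, $\theta>0$ and $0<\beta<1$. There are $c,C>0$ such that, for every $(D,\theta)$-multiband spectrum of width $n$ and every $r\ge N/\beta$,*
$$F_r(x)\le C\exp\big(-c\,(\log(1/x))^d\big),\qquad\mathrm e^{-n}\le x\le1 .\tag{8}$$
*Moreover, $\kappa\le\exp(C(\log N)^{1/d})$ with probability at least $1-C/N$.*

The required number of sensors refers to the occupied frequencies only. It can be far smaller than the number of frequencies in the enclosing bands.

### A. Regions where the field is poorly determined

This subsection applies to every spectrum. Let $b\ge1$ and $\omega=N\mathrm e^{-2b}$. For a finite collection $A$ of sensors, put
$$S_A=\sum_{t\in A}v(t)v(t)^\dagger,\qquad\Phi(A)=\log\det(S_A+\omega I),\qquad K_A(t)=v(t)^\dagger(S_A+\omega I)^{-1}v(t).$$
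Then $K_A\le\mathrm e^{2b}$, and $K_A$ decreases as $A$ grows. Also,
$$\Phi(A\cup\{t\})-\Phi(A)=\log(1+K_A(t))\in[0,3b].\tag{9}$$

**Lemma 3.** *Let $f$ be a bounded measurable function of finite collections of points, with $0\le f(A)-f(A\cup\{t\})\le1$. Let $X$ be a finite independent uniform sample, and obtain $X_p$ by keeping each point independently with probability $p$. Then*
$$\mathbb E\,\mathrm e^{(1-p)f(X)}\le\mathrm e^{(1-p)\mathbb Ef(X_p)} .$$

*Proof.* Keep the first $i$ points and thin the rest. Let $U_i$ be the conditional expectation of $f$ on this collection, given $t_1,\dots,t_i$. Given $t_1,\dots,t_{i-1}$, we can write
$$U_i=U-\delta(t_i),\qquad U_{i-1}=U-p\int\delta,$$
where $U$ is constant and $0\le\delta\le1$. With $s=1-p$, convexity gives
$$\int\mathrm e^{-s\delta}\le1-(1-\mathrm e^{-s})\int\delta\le\exp\Big(-sp\int\delta\Big).$$
Thus $\mathrm e^{sU_i}$ is a supermartingale, which proves the claim. ∎

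**Lemma 4.** *Fix $\eta>0$. Let $X$ and $Y$ be independent uniform samples of sizes $\lceil(1+2\eta)N\rceil$ and $r_1=\lceil\eta N/2\rceil$. If $N$ and $b$ are large enough in terms of $\eta$, then every measurable set $J$ satisfies*
$$\mathbb P\Big(\big|\{t\in J:K_{X\cup Y}(t)>\mathrm e^b\}\big|\ge\tfrac12|J|\Big)\le C\mathrm e^{-cN|J|},$$
*where $c,C>0$ depend only on $\eta$.*

*Proof.* We first bound the expected gain from one sensor. Let $n_0=\lceil(1+\eta/2)N\rceil$ and $n_1=\lceil(1+\eta)N\rceil$. The increments of $h(N,\cdot)$ are nonincreasing. By (3) and (6),
$$h(N,n_1+1)-h(N,n_1)\le\frac{h(N,n_1)-h(N,n_0)}{n_1-n_0}\le C(\eta).$$

Take $p=(1+3\eta/2)/(1+2\eta)$. With probability tending to one, $X_p$ has at least $n_1$ points; on the complementary event we use (9). By translation invariance, for large $N$ and $b$,
$$\mathbb E\log(1+K_{X_p}(t))\le b/8\qquad\text{for every }t.\tag{10}$$

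We may assume $|J|>0$. Extend $Y$ to an infinite independent sequence, and let $y_1,\dots,y_s$ be its first $s=\lfloor r_1|J|/2\rfloor$ points in $J$. They are independent and uniform on $J$, and independent of $X$. They all belong to $Y$, except with probability at most $\mathrm e^{-r_1|J|/8}$. Define
$$f(A)=\frac{\Phi(A\cup\{y_1,\dots,y_s\})-\Phi(A)}{3b}.$$

For fixed $y_1,\dots,y_s$, (9) and the monotonicity of $K_A$ show that $f$ satisfies the hypothesis of Lemma 3. Monotonicity and (10) give $\mathbb Ef(X_p)\le s/24$. Hence
$$\mathbb P\big(f(X)\ge s/12\big)\le\mathrm e^{-(1-p)s/24}.\tag{11}$$

Let $J_i=\{t\in J:K_{X\cup\{y_1,\dots,y_{i-1}\}}(t)>\mathrm e^b\}$. Call step $i$ a success if $y_i\in J_i$ or $|J_i|<|J|/2$. Each step succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, at least $s/4$ steps succeed, except with probability at most $\mathrm e^{-s/8}$.

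Suppose that the event in the lemma occurs and that all the $y_i$ belong to $Y$. Then $|J_i|\ge|J|/2$ for every $i$, so each success increases $\Phi$ by at least $b$. Thus $s/4$ successes force $f(X)\ge s/12$, and (11) finishes the proof. ∎

### B. From half of a cube to the whole cube

The multiband structure enters through the following lemma, proved in Appendix B.

**Lemma 5.** *Let $\Lambda$ lie in $D$ cubes of width $n$. There are $\gamma\in(0,1)$ and $C$, depending only on $d$ and $D$, with the following property. Let $g=v^\dagger Pv/N$, where $P$ has operator norm at most one, and let $b\ge1$. If $|g|\le\mathrm e^{-b}$ on at least half of a cube $J$ of side at most $\gamma b/n$, then $|g|\le C\mathrm e^{-\gamma b}$ throughout $J$.*

### C. Proof of Theorem 2

By (1), it suffices to prove (8) for $r=\lceil N/\beta\rceil$. By enlarging $C$, we may assume that $\log(1/x)$ is large. Then $n$ and $N$ are large as well. Define $b$ by
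$$\omega=xr=N\mathrm e^{-2b}.$$
It is comparable to $\log(1/x)$, and $b\le n/2$.

Put $\eta=(1/\beta-1)/4$. Select disjoint groups $X,Y,Y'$ of sensors, with $X,Y$ as in Lemma 4 and with $r_1$ sensors in $Y'$.

Partition the torus into equal cubes of side between $\gamma b/(2n)$ and $\gamma b/n$. Each cube has $N|J|\ge\theta(\gamma b/2)^d$. Let $\Omega$ be the union of the cubes on which the event of Lemma 4 occurs. That lemma, and Lemma 5 with $P=\omega(S_{X\cup Y}+\omega I)^{-1}$, give
$$\mathbb E|\Omega|\le C\mathrm e^{-cb^d},\qquad\omega K_{X\cup Y}(t)\le CN\mathrm e^{-\gamma b}\quad(t\notin\Omega).\tag{12}$$

Condition on $X$ and $Y$, and set
$$H=I+\frac{S_{X\cup Y}}\omega,\qquad W=\frac8{r_1}\sum_{t\in Y'\setminus\Omega}v(t)v(t)^\dagger,\qquad B=H+\mathbb EW .$$
Write $B^{-1/2}WB^{-1/2}=\sum_qU_q$, with one term for each point of $Y'$. The terms are independent, and $\sum_q\mathbb EU_q\preceq I$. Since $B\succeq H$, (12) gives $0\preceq U_q\preceq\epsilon I$ with $\epsilon=C'\mathrm e^{-\gamma b}$.

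For independent Hermitian matrices $Z_q$, Tropp's inequality [15, Lemma 3.4] states that
$$\mathbb E\operatorname{Tr}\exp\sum_qZ_q\le\operatorname{Tr}\exp\sum_q\log\mathbb E\,\mathrm e^{Z_q}.$$
Apply it to the matrices $-sU_q$ together with the deterministic matrix $s\sum_q\mathbb EU_q$. For $s\ge0$ we have $\log\mathbb E\,\mathrm e^{-sU_q}\preceq-(s-s^2\epsilon/2)\mathbb EU_q$, and so
$$\mathbb E\operatorname{Tr}\exp\Big(s\sum_q(\mathbb EU_q-U_q)\Big)\le N\mathrm e^{s^2\epsilon/2}.$$

Take $s=1/(2\epsilon)$. The expected number of eigenvalues of $\sum_q(\mathbb EU_q-U_q)$ above $1/2$ is then at most $N\mathrm e^{-1/(8\epsilon)}$. Hence $H+W\succeq B/2$, as quadratic forms, on a subspace whose expected codimension is at most this number.

Next, $B\succeq9I-8M$, where $M=\int_\Omega vv^\dagger$ has trace $N|\Omega|$. So $B\succeq5I$ on a subspace of codimension at most $2N|\Omega|$.

For large $b$ we have $8/r_1\le1/\omega$. On the intersection of the two subspaces,
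$$\frac{rT}\omega\succeq H+W-I\succeq\frac32I .$$
The min–max principle now yields
$$F_r(x)\le2\,\mathbb E|\Omega|+\mathrm e^{-1/(8\epsilon)}\le C\mathrm e^{-cb^d},$$
which proves (8).

For any $r\ge N/\beta$ we have $\mathbb P(\lambda_{\min}\le x)\le NF_r(x)$. Take $x=\exp(-C_1(\log N)^{1/d})$ with $C_1$ large. This is admissible for large $N$, because $n\ge(N/D)^{1/d}$, and it makes the probability at most $C/N$.

Finally, the summands of $T$ have norm at most one, and $\mathbb ET=I$. The matrix Chernoff bound [15, Theorem 1.1] gives $\mathbb P(\lambda_{\max}\ge y)\le N(\mathrm e/y)^y$ for $y\ge\mathrm e$. Taking $y=C\log N$ proves the bound on $\kappa$. Bounded values of $N$ are covered by enlarging $C$. ∎

> **Example 3.** The order of $\log\kappa$ cannot be improved for $\Lambda=\{0,\dots,n-1\}^d$ at a fixed ratio $r/N$. Let $j=\lfloor c(\log N)^{1/d}\rfloor$ and $m=\lfloor n/j\rfloor$. For small $c$, some cube of side $2/m$ contains no sensor, with probability tending to one. Translate its centre to the origin, and let
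> $$f(t)=m^{-d}\sum_{k\in\{0,\dots,m-1\}^d}e(k\cdot t).$$
> Then $|f|\le1/2$ at every sensor, $\|f\|_2^2=m^{-d}$, and $f^j$ has spectrum in $\Lambda$. Since $f(0)=1$, we have $\|f^j\|_2^2\ge1/N$. Comparing the Rayleigh quotients of $f$ and $f^j$ gives $\kappa\ge4^{j-1}(2j)^{-d}$.

## VI. Conclusions

For $r\ge N$ independent uniform sensors, we determined the largest information loss per harmonic over all spectra and dimensions, up to an absolute additive constant. The contiguous band attains it. For multiband spectra with fixed dimension, number of bands and occupied fraction, any fixed oversampling ratio above one gives $\log\kappa=O((\log N)^{1/d})$ with high probability.

We have not shown that the band is exactly extremal, apart from the case $r=N$, $\alpha=0$. In dimension one, Theorem 2 gives an upper bound of the form observed in [1], but does not identify its exponent. For spectra outside the multiband class, the eigenvalue bound proved here is the logarithmic one of Corollary 1.

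## Appendix A. The energy of the density fluctuations

We prove Lemma 2. All constants in this appendix are absolute. For a real function $f$, put
$$\|f\|_*^2=\sum_{k\ge1}k\rho^k|\hat f(k)|^2 ,$$
and let $\langle\cdot,\cdot\rangle_*$ be the associated real inner product. Define $\varphi$ by $\hat\varphi(0)=0$ and $\hat\varphi(k)=\hat\mu(k)/|k|$ for $k\ne0$.

For a bounded real function $\psi$, completing the square gives
$$\mathcal E(\nu)\ge\int\Psi\,d\nu-\|\psi\|_*^2,\qquad\Psi(t)=\sum_{k\ne0}\rho^{|k|}\hat\psi(k)e(kt).$$
Positivity of the Poisson kernel gives $\|\Psi\|_\infty\le2\|\psi\|_\infty$. At $\nu=\mu$, the right side of the inequality equals
$$Z:=\|\varphi\|_*^2-\|\varphi-\psi\|_*^2 .$$
It therefore suffices to construct $\psi$ with $\|\psi\|_\infty\le L/4$ and $\mathbb EZ\ge2r\log L-Cr$.

**Construction.** Let $m_0=\lceil N/L^2\rceil$ and $m_j=2^jm_0$, using only those $j\ge0$ with $m_j\le N$. Write
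$$\varphi=\varphi_{\rm lo}+\sum_j\varphi_j+\varphi_{\rm hi}.$$
Here $\varphi_{\rm lo}$ contains the frequencies $|k|<m_0$, and $\varphi_{\rm hi}$ those with $|k|>N$. The function $\varphi_j$ contains the remaining frequencies with $m_j\le|k|<2m_j$.

Let $\psi_j$ be $\varphi_j$ clipped to $[-A_j,A_j]$, where $A_j=2^{-j/4}L/32$. Then $\psi=\sum_j\psi_j$ satisfies $\|\psi\|_\infty\le L/4$. The errors $\xi_j=\varphi_j-\psi_j$ satisfy $|\xi_j|\le\varphi_j^2/A_j$ and, almost everywhere, $|\xi_j'|\le|\varphi_j'|$.

**Size of the errors.** For fixed $t$, $\varphi_j(t)$ is a sum of $r$ independent centred variables, each bounded by $2$ and of variance at most $2/m_j$. Since $m_j\le r$, it follows that $\mathbb E\varphi_j(t)^4\le20(r/m_j)^2$.

Using $r/m_j\le2^{1-j}L^2$, and $\mathbb E|\hat\mu(k)|^2=r$ for $k\neq0$, we obtain
$$\mathbb E\|\xi_j\|_2^2\le C2^{-j/2}\frac r{m_j},\qquad\mathbb E\|\xi_j'\|_2^2\le Crm_j .$$
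Since $\|\xi_j\|_*^2\le\|\xi_j\|_2\|\xi_j'\|_2$, this gives $\mathbb E\|\xi_j\|_*^2\le C2^{-j/4}r$. By Minkowski's inequality, $\xi=\sum_j\xi_j$ satisfies
$$\mathbb E\|\xi\|_*^2\le Cr,\qquad\mathbb E\|\xi\|_2^2\le Cr/m_0 .$$

**Conclusion.** We have
$$\|\varphi-\psi\|_*^2=\|\varphi_{\rm lo}\|_*^2+2\langle\varphi_{\rm lo},\xi\rangle_*+\|\varphi_{\rm hi}+\xi\|_*^2 .$$
By Cauchy–Schwarz,
$$\mathbb E|\langle\varphi_{\rm lo},\xi\rangle_*|\le(rm_0)^{1/2}(Cr/m_0)^{1/2}\le Cr .$$
Also, $\mathbb E\|\varphi_{\rm hi}\|_*^2=r\sum_{k>N}\rho^k/k\le r$. Since $\rho^k\ge1-k/N$ and $m_0\le2N/L^2$, we conclude that
$$\mathbb EZ\ge r\sum_{k=m_0}^N\frac{\rho^k}k-Cr\ge2r\log L-C'r .\qquad∎$$

## Appendix B. Propagation of smallness

We prove Lemma 5. Nazarov's inequality [13] states that there is an absolute constant $A\ge1$ such that
$$\sup_{[0,1]}|f|\le(A/|E|)^{M-1}\sup_E|f|$$
whenever $f(s)=\sum_{i=1}^Mz_i\mathrm e^{\mathrm i\tau_is}$ with real $\tau_i$, and $E\subset[0,1]$ has positive measure. Letting frequencies coalesce extends it to polynomial coefficients. A coefficient of degree less than $m$ then counts as $m$ terms.

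Split $\Lambda$ into $D$ disjoint parts, one in each band. Then
$$g(t)=\sum_{a,a'}e\big((c_{a'}-c_a)\cdot t\big)\,g_{aa'}(t),$$
where $|g_{aa'}|\le1$ and $g_{aa'}$ has frequencies in $(-n,n)^d$.

Fix $t_0\in J$. Integration in polar coordinates about $t_0$ gives a segment $\{t_0+sy:0\le s\le1\}\subset J$ on which $|g|\le\mathrm e^{-b}$ for a set of parameters $s$ of measure at least $1/(2d)$.

Along the line containing this segment, each $g_{aa'}$ is bounded by one and has exponential type at most $\sigma=2\pi d\gamma b$. By Bernstein's inequality, its Taylor polynomial of degree $m-1$ at $s=0$ has error at most $\sigma^m/m!\le(\mathrm e\sigma/m)^m$ on $[0,1]$.

Replace every $g_{aa'}$ by this polynomial and apply Nazarov's inequality. With $\Theta=(2Ad)^{D^2}$,
$$|g(t_0)|\le\Theta^m\Big(\mathrm e^{-b}+2D^2(\mathrm e\sigma/m)^m\Big).$$
Choose $m=\lceil b/(2\log\Theta)\rceil$. If $\gamma$ is small enough in terms of $d$ and $D$, then $\mathrm e\sigma\Theta/m\le1/\mathrm e$, and
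$$|g(t_0)|\le\Theta\,\mathrm e^{-b/2}+2D^2\mathrm e^{-m}\le C\mathrm e^{-\gamma b}.\qquad∎$$
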